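# Sharp Hölder Regularity in Wasserstein Robust Control with an Action-Unaware Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Blanchet showed that Wasserstein ambiguity in the driving noise makes a discounted value function Lipschitz when a change of state can be offset by a change of noise. For an adversary who does not observe the current action, their condition asks one offset to serve all the actions that the controller mixes. This paper studies what happens when each action needs its own offset. We show that robustness can then destroy regularity. In a scalar model with Gaussian noise, the nominal and action-aware values are Lipschitz, while the action-unaware value is a nowhere differentiable Takagi-type function. We then determine the optimal Hölder exponent for additive noise, in every dimension and for every number of actions. It is governed by a potential-theoretic constant and does not depend on the radius, the Wasserstein order, or the nominal law. With finitely many actions, it stays bounded away from zero as the discount factor tends to one. Finally, we show that Lipschitz regularity holds at small radii when nominal ties between actions are sufficiently unlikely, and we find the sharp threshold on their probability.

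## 1 Introduction

Distributionally robust control evaluates a policy for the system $X_{t+1}=f(X_t,A_t,W_{t+1})$ against an adversary who selects the law of the noise from a ball around a nominal law $\psi_0$. The adversary is *current-action-aware* (CAA) if it sees $A_t$ before choosing, and *current-action-unaware* (CAU) otherwise. The second model is recommended when the noise is exogenous [17].

Wang and Blanchet [15] discovered that Wasserstein balls of radius $\delta>0$ regularize the value function. An adversary at $x$ can imitate an adversary at a nearby state $y$ by changing the noise so that the next-state laws agree. The extra transport budget costs only $O(d(x,y)/\delta)$ in value. For Lipschitz dynamics $f=g(x,a)+w$, a CAA adversary can always do this. A CAU adversary generally cannot, because the required shift $g(y,a)-g(x,a)$ depends on an action it has not seen. The CAU results of [15] accordingly use stronger hypotheses.

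This raises a question: *how regular is the CAU value under the CAA hypothesis alone?* It lies between the CAA value and the nominal value, so one might expect it to be Lipschitz when both of those are. The next example shows otherwise.

**Example 1.** Take state and noise in $\mathbb R$, actions $a\in\{-2,2\}$, dynamics $f(x,a,w)=ax+w$, nominal law $\psi_0=N(0,1)$, and discount factor $\gamma\in(1/2,1)$. Given $\delta>0$, fix $h\in(0,2\delta]$ and use the reward $r(x)=\operatorname{dist}(x,h\mathbb Z)$.

The nominal value is Lipschitz, because Gaussian convolution maps bounded functions to Lipschitz functions. The CAA value equals $r$, because the adversary can round the next state to $h\mathbb Z$. We claim that the CAU value, the fixed point of (2.1) below, is
$$\tau(x)=\sum_{n\ge0}(\gamma/2)^n\,r(4^nx).$$

The function $\tau$ is even, subadditive, $h$-periodic, and zero on $h\mathbb Z$. If the controller tosses a fair coin, then for every $w$,
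$$\tfrac12\tau(w+2x)+\tfrac12\tau(w-2x)\ge\tfrac12\tau(4x).$$
Conversely, the adversary can guess an action $a'$ by a fair coin and round the noise to $h\mathbb Z-a'x$. This moves the noise by at most $\delta$ and gives continuation value $\frac12\tau(4x)$ against either action. Hence the Bellman operator maps $\tau$ to $r+\frac\gamma2\tau(4\,\cdot)=\tau$.

A classical argument shows that $\tau$ is nowhere differentiable. Take nested cells of the grids $\frac h2 4^{-k}\mathbb Z$ containing $x$. The chord slopes of $\tau$ over these cells are the partial sums of a series $\sum_n\pm(2\gamma)^n$, so they have no finite limit.

The example contains two competing effects. The adversary concentrates the noise on a lattice, which removes the Gaussian smoothing. It also guesses the action correctly half of the time, which preserves part of the regularization in [15]. Our results determine the balance between them.

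- **Hölder regularity.** On general Polish spaces with finitely many actions, the CAA hypothesis makes the CAU value Hölder continuous, with an exponent that can be chosen independently of $\gamma$ (Theorem 1 and Proposition 3.1).
- **The optimal exponent.** Consider additive noise in $\mathbb R^d$ and at most $m$ actions. Let $L$ be the Lipschitz constant of the action-dependent part of the dynamics. Lipschitz regularity is guaranteed exactly when $\gamma L<1$. For $\gamma L>1$, the best guaranteed exponent $\alpha^*$ solves $\gamma L^{\alpha}J_\alpha(d,m)=1$, with $J_\alpha$ defined in (4.1). A single model proves optimality at all radii (Theorem 2).
- **Small radii.** Suppose $f$ is $L_f$-Lipschitz in the state, and let $q_0$ be the largest probability of moving to a nominal tie between actions, in the sense of (5.1). If $\gamma L_fq_0<1$, the CAU value is Lipschitz for all small $\delta>0$. This threshold is sharp (Theorem 3).

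Proposition 4.1 evaluates the exponent in the following cases.

| Actions and dimension | Optimal exponent $\alpha^*$ when $\gamma L>1$ |
|---|---|
| $m=2$ | $\dfrac{\log(2/\gamma)}{\log(2L)}$ |
| $2\le m\le d+1$ | $\max\left\{\dfrac{\log(1/\gamma)}{\log L},\ \dfrac{\log\big(m/((m-1)\gamma)\big)}{\log\big(L\sqrt{2m/(m-1)}\big)}\right\}$ |
| $m=\infty$, $d=1$ | the root in $(0,1)$ of $\gamma L^\alpha\,\Gamma(\frac{1+\alpha}2)\Gamma(1-\frac\alpha2)=\sqrt\pi$ |
| $m=\infty$, $d\ge2$ | $\dfrac{\log(1/\gamma)}{\log L}$ |

For two actions, $L=2$ and $\gamma=0.99$, the optimal exponent is about $0.507$. The classical estimate $\log(1/\gamma)/\log L$ gives about $0.014$.

### 1.1 Literature Review

**Wasserstein robust control.** Yang [19] studies the CAA model. Wang et al. [17] formulate both adversaries and prove the dynamic programming principles; the CAU model is related to S-rectangular robust MDPs [18]. The closest work is [15]. Its Theorem 2 gives Lipschitz regularity under exact matching of next-state laws. Its Theorem 3 allows a mismatch that contracts after discounting, which covers the case $\gamma L<1$ above. Our upper bounds use its method of enlarging the radius. Our counterexamples lie outside its CAU hypotheses and show that its contraction threshold cannot be improved.

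**Regularity of value functions.** The exponent $\log(1/\gamma)/\log L$ is classical in non-robust problems. See Harder and Peitz [6], who also discuss smoothing by Gaussian noise and nowhere differentiable values of deterministic systems. Functions such as $\tau$ go back to Takagi [14] and Knopp [8]. Luiro and Parviainen [9] obtain Hölder estimates for stochastic games by coupling two copies of the game. The loss caused by an unseen action resembles the moment control capacity of Ranade and Sahai [12]. Action-gap and margin conditions are used to bound regret in [3, 16].

**Potential theory.** The constant $J_\alpha$ is a relative of rendezvous numbers and polarization constants [4, 5, 7]. The extremal measures for the interval and the ball are due to Pólya and Szegő [11]; see also [1]. The potential of a regular simplex on a sphere is studied in [2, 10, 13], and the interpolation argument we use for it is standard in that area. We include proofs of the evaluations we need.

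## 2 Wasserstein Robust Control with Hidden Actions

Let $\mathbb X,\mathbb A,\mathbb W$ be Polish state, action, and noise spaces. Fix $\gamma\in(0,1)$, $p\in[1,\infty)$, and $\psi_0\in\mathcal P_p(\mathbb W)$, the set of laws with finite $p$th moment. Write $\mathsf W_p$ for the Wasserstein distance and $\mathcal U_\delta=\{\psi:\mathsf W_p(\psi,\psi_0)\le\delta\}$. The following assumption is in force throughout.

**Assumption 1.** The reward $r:\mathbb X\times\mathbb A\times\mathbb W\to[0,R]$ and the dynamics $f$ are continuous. For positive constants $R,L_r,L_f,L_w$,
$$|r(x,a,w)-r(y,a,w')|\le L_r\big(d_{\mathbb X}(x,y)+d_{\mathbb W}(w,w')\big),$$
$$d_{\mathbb X}\big(f(x,a,w),f(y,a,w')\big)\le L_fd_{\mathbb X}(x,y)+L_wd_{\mathbb W}(w,w').$$

The CAU Bellman operator is
$$\mathcal T_\delta v(x)=\sup_{\phi\in\mathcal P(\mathbb A)}I^v_\delta(x,\phi),\qquad I^v_\delta(x,\phi)=\inf_{\psi\in\mathcal U_\delta}\iint\big[r(x,a,w)+\gamma v(f(x,a,w))\big]\phi(da)\psi(dw).\tag{2.1}$$
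Restricting $\phi$ to point masses gives the CAA operator. Both operators are monotone $\gamma$-contractions on the bounded uniformly continuous functions. We denote their fixed points by $V_\delta$ and $V_\delta^{\rm CAA}$. They are the limits of the Picard iterates from zero, so they agree with the values in [15]. The nominal value is $V_0$, and
$$0\le V_\delta^{\rm CAA}\le V_\delta\le V_0\le H:=R/(1-\gamma).$$
For $\alpha\in(0,1]$, let $[v]_\alpha=\sup_{x\ne y}|v(x)-v(y)|/d_{\mathbb X}(x,y)^\alpha$.

### 2.1 Partial Matching

Let $\mathsf C_\alpha$ be the optimal transport cost on $\mathbb X$ for the cost function $d_{\mathbb X}^\alpha$. Fix $L_P<\infty$. We say that the model has *$(\alpha,\Lambda)$-matching at $\phi$* if, for all $x,y\in\mathbb X$ and $\psi\in\mathcal P_p(\mathbb W)$, some $\psi'$ satisfies $\mathsf W_p(\psi,\psi')\le L_Pd_{\mathbb X}(x,y)$ and
$$\mathsf C_\alpha\Big(f(x,\cdot,\cdot)_\sharp(\phi\times\psi'),\ f(y,\cdot,\cdot)_\sharp(\phi\times\psi)\Big)\le\Lambda\,d_{\mathbb X}(x,y)^\alpha.\tag{2.2}$$
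The CAA hypothesis, [15, Assumption 3(i)], then reads as follows.

**Assumption 2.** The model has $(1,0)$-matching at every point mass $\phi$.

### 2.2 Radius Sensitivity and a One-Step Estimate

The first lemma is a bounded version of [15, Lemma 1].

**Lemma 1.** For Borel $h:\mathbb W\to[0,H]$, $\delta>0$, and $\rho\ge0$,
$$\inf_{\psi\in\mathcal U_\delta}\int h\,d\psi-\inf_{\psi\in\mathcal U_{\delta+\rho}}\int h\,d\psi\le\frac{pH\rho}{\delta}.$$

*Proof.* Let $\psi\in\mathcal U_{\delta+\rho}$ and $\theta=(\delta/(\delta+\rho))^p$. By convexity of $\mathsf W_p^p$, the law $\theta\psi+(1-\theta)\psi_0$ belongs to $\mathcal U_\delta$. Its integral of $h$ exceeds that of $\psi$ by at most $(1-\theta)H\le pH\rho/\delta$. ∎

For $\delta>0$, set $C_\delta=L_r(1+L_P)+pL_PH/\delta$.

**Lemma 2.** Suppose the model has $(\alpha,\Lambda)$-matching at $\phi$. Let $v:\mathbb X\to[0,H]$ be continuous, with $|v(x)-v(y)|\le F(d_{\mathbb X}(x,y)^\alpha)$ for a concave non-decreasing $F$. Then, with $t=d_{\mathbb X}(x,y)$,
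$$I^v_\delta(x,\phi)-I^v_\delta(y,\phi)\le C_\delta t+\gamma F(\Lambda t^\alpha).$$
If $\Lambda=0$, the bound $C_\delta t$ holds without any hypothesis on the modulus of $v$.

*Proof.* Given $\psi\in\mathcal U_\delta$, take $\psi'\in\mathcal U_{\delta+L_Pt}$ as in (2.2). Compare the integrals in (2.1) at $(x,\psi')$ and at $(y,\psi)$. The reward terms differ by at most $L_r(t+\mathsf W_1(\psi,\psi'))\le L_r(1+L_P)t$. By Jensen's inequality under an optimal coupling for (2.2), the continuation terms differ by at most $\gamma F(\Lambda t^\alpha)$. They are equal if $\Lambda=0$. Taking the infimum over $\psi$ gives
$$I^v_{\delta+L_Pt}(x,\phi)\le I^v_\delta(y,\phi)+L_r(1+L_P)t+\gamma F(\Lambda t^\alpha).$$
The integrand in (2.1) takes values in $[0,H]$, so Lemma 1 completes the proof. ∎

In particular, Assumption 2 gives $[V_\delta^{\rm CAA}]_1\le C_\delta$, as in [15].

## 3 Hölder Regularity under Partial Matching

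We first turn the one-step estimate into a bound on the fixed point. For $\alpha<1$, the bound includes the critical case $\gamma\Lambda=1$, which is needed to attain the optimal exponent.

**Theorem 1.** Suppose the model has $(\alpha,\Lambda)$-matching at every $\phi\in\mathcal P(\mathbb A)$, and let $\delta>0$.

(i) If $\alpha<1$ and $\gamma\Lambda\le1$, then $[V_\delta]_\alpha\le c\,H^{1-\alpha}C_\delta^\alpha$, where $c$ depends only on $\alpha$ and $\gamma$. Thus $[V_\delta]_\alpha=O(\delta^{-\alpha})$ as $\delta\downarrow0$.

(ii) If $\alpha=1$ and $\gamma\Lambda<1$, then $[V_\delta]_1\le C_\delta/(1-\gamma\Lambda)$.

Part (ii) is the bounded-reward case of [15, Theorem 3].

*Proof.* Put $k=1/\alpha$. Suppose $F\ge0$ is concave and non-decreasing, and
$$\min\{H,\ C_\delta s^k+\gamma F(\Lambda s)\}\le F(s)\qquad(s\ge0).\tag{3.1}$$
The Picard iterates take values in $[0,H]$. By Lemma 2 and induction, they all satisfy $|v(x)-v(y)|\le F(d_{\mathbb X}(x,y)^\alpha)$, and so does $V_\delta$. For (ii), take $F(s)=C_\delta s/(1-\gamma\Lambda)$.

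For (i), we may assume $\Lambda=1/\gamma$. Define
$$N=\frac{C_\delta}{\gamma^{1-k}-1},\qquad s_0=\Big(\frac{H}{\gamma(k-1)N}\Big)^{\alpha},\qquad M=kNs_0^{k-1}.$$
The concave function $P(s)=Ms-Ns^k$ attains its maximum $H/\gamma$ at $s_0$. Let $F(s)=P(\min\{s,s_0\})$. For $s\le\gamma s_0$,
$$C_\delta s^k+\gamma F(s/\gamma)=Ms-(N\gamma^{1-k}-C_\delta)s^k=F(s).$$
For $s\ge\gamma s_0$, concavity gives $F(s)\ge P(\gamma s_0)\ge\gamma P(s_0)=H$. Hence (3.1) holds. Since $F(s)\le Ms$, we obtain $[V_\delta]_\alpha\le M=c\,H^{1-\alpha}C_\delta^\alpha$. ∎

With finitely many actions, the adversary achieves partial matching by guessing the most likely one.

**Proposition 3.1.** Suppose Assumption 2 holds and $|\mathbb A|=m<\infty$. Then $[V_\delta]_\alpha<\infty$ for every $\delta>0$ and every $\alpha\in(0,1)$ such that
$$\gamma\,(1-1/m)\,(L_f+L_wL_P)^\alpha\le1.$$
In particular, one positive exponent works for all $\gamma\in(0,1)$.

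*Proof.* Given $\phi$, choose $a^*$ with $\phi(\{a^*\})\ge1/m$, and let $\psi'$ be the law provided by Assumption 2 for $a^*$. Both laws in (2.2) are mixtures over $a$ with weights $\phi$, so we may couple them component by component. The components for $a^*$ coincide. For each other action, an optimal coupling of $\psi$ and $\psi'$ has cost at most $(L_f+L_wL_P)^\alpha d_{\mathbb X}(x,y)^\alpha$, by Jensen's inequality. Now apply Theorem 1(i). ∎

## 4 The Optimal Exponent for Additive Noise

Let $\mathbb X=\mathbb W=\mathbb R^d$, with Euclidean norm and closed unit ball $B$. For $m\in\{2,3,\dots,\infty\}$ and $L>0$, let $\mathfrak M(d,m,L)$ be the class of models $(\mathbb A,f,r)$ that satisfy Assumption 1, have at most $m$ actions, and have dynamics
$$f(x,a,w)=b(x)+g(x,a)+w.$$
Here $b$ is Lipschitz with an arbitrary constant, and each $g(\cdot,a)$ is $L$-Lipschitz. The value $m=\infty$ places no restriction on $\mathbb A$. Translating the noise shows that these models satisfy Assumption 2.

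For $\phi\in\mathcal P(B)$, define
$$j_\alpha(\phi)=\min_{u\in\mathbb R^d}\int|z-u|^\alpha\phi(dz),\qquad J_\alpha(d,m)=\max_{\phi}j_\alpha(\phi).\tag{4.1}$$
The maximum is over laws supported on at most $m$ points, or over all of $\mathcal P(B)$ if $m=\infty$. It is attained by weak compactness. By projection, $u$ may be restricted to the convex hull of the support of $\phi$. Taking $u=0$ gives $J_\alpha\le1$, and two antipodal points give $J_1=1$.

The function $\alpha\mapsto J_\alpha$ is continuous on $(0,1]$. By Jensen's inequality, $j_\alpha(\phi)^{1/\alpha}$ and $J_\alpha^{1/\alpha}$ are non-decreasing in $\alpha$. So when $\gamma L>1$, there is a unique $\alpha^*\in(0,1)$ with
$$\gamma L^{\alpha^*}J_{\alpha^*}(d,m)=1,$$
and $\gamma L^\alpha J_\alpha(d,m)\le1$ exactly when $\alpha\le\alpha^*$.

**Theorem 2.** Fix $p\in[1,\infty)$, $\psi_0\in\mathcal P_p(\mathbb R^d)$, $\delta>0$, and $\alpha\in(0,1]$. Then $[V_\delta]_\alpha<\infty$ for every model in $\mathfrak M(d,m,L)$ if and only if
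$$\begin{cases}\gamma L^\alpha J_\alpha(d,m)\le1,&\alpha<1,\\ \gamma L<1,&\alpha=1.\end{cases}\tag{4.2}$$
Moreover, if $\gamma L>1$, the class contains a model with $b=0$, chosen independently of $p,\psi_0,\delta$, with the following properties.

(i) For every $\delta>0$ and $\alpha>\alpha^*$, the value $V_\delta$ is not locally $\alpha$-Hölder.

(ii) $V_\delta^{\rm CAA}$ is Lipschitz for every $\delta>0$, and $V_0$ is Lipschitz if $\psi_0$ is a non-degenerate Gaussian law.

The lower bound rests on the following lemma, which shows how randomization creates a cusp.

**Lemma 3.** Let $L\ge1$, $\theta\in(0,1]$, and $\phi\in\mathcal P(B)$. Let $Z$ be a non-empty finite subset of a closed ball $D'$, and put $D=D'+B$ and $s=\min\{\operatorname{dist}(\cdot,Z),1\}$. Suppose $U$ is continuous, $U\ge s$ on $D$, and
$$U(x)\ge s(x)+\gamma\theta\inf_{y\in D'}\int U\big(y+Ls(x)a\big)\,\phi(da)\qquad\text{for }x\in D\text{ with }Ls(x)\le1.\tag{4.3}$$
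For $\alpha\in(0,1]$, write $\lambda_\alpha=\gamma\theta L^\alpha j_\alpha(\phi)$.

(i) If $\lambda_\alpha\ge1$, then $U\ge c\,s^\alpha$ on $D$ for some $c>0$.

(ii) The quantity $\kappa=\liminf_{s(x)\downarrow0}U(x)/s(x)\in[1,\infty]$ satisfies $\kappa\ge1+\lambda_1\kappa$.

*Proof.* Choose $\eta_0\in(0,1]$ so that distinct points of $Z$ are at least $2\eta_0$ apart. For $\eta\le\eta_0$, $0<t\le\eta/3$, and any $y\in\mathbb R^d$, we claim that
$$\int\min\{s(y+ta),\eta\}^\alpha\,\phi(da)\ge j_\alpha(\phi)\,t^\alpha.\tag{4.4}$$
If $\operatorname{dist}(y,Z)\ge2t$, the integrand is at least $t^\alpha$, and $j_\alpha\le1$. Otherwise $|y-z|<2t$ for some $z\in Z$. Then $|y+ta-z|\le\eta$ for all $a\in B$, so $z$ is a nearest point of $Z$ to $y+ta$. The integral equals $t^\alpha\int|a-(z-y)/t|^\alpha\phi(da)$, which proves (4.4).

For (i), let $c=\eta_0/(3L)$ and $\mu=\sup_D(cs^\alpha-U)^+\le c$. If $s(x)=0$ or $s(x)>c$, then $U(x)\ge s(x)\ge cs(x)^\alpha$. At all other $x\in D$, (4.3) and (4.4) give
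$$U(x)\ge\lambda_\alpha cs(x)^\alpha-\gamma\theta\mu\ge cs(x)^\alpha-\gamma\mu.$$
Thus $\mu\le\gamma\mu$, and $\mu=0$.

For (ii), let $0<\kappa'<\kappa$. Since $U\ge s$, we have $U\ge\kappa'\min\{s,\eta\}$ on $D$ for some $\eta\in(0,\eta_0]$. Then (4.3) and (4.4) give $U(x)\ge(1+\lambda_1\kappa')s(x)$ whenever $s(x)$ is small. Let $\kappa'\uparrow\kappa$. ∎

*Proof of Theorem 2.*

**Sufficiency.** Fix $x\ne y$ and $\phi\in\mathcal P(\mathbb A)$, and let
$$z(a)=\frac{g(x,a)-g(y,a)}{L|x-y|}\in B.$$
Let $u\in B$ attain $j_\alpha(z_\sharp\phi)$. Define $\psi'$ as the image of $\psi$ under the translation
$$w'=w+b(y)-b(x)-L|x-y|u.$$
Then $f(x,a,w')-f(y,a,w)=L|x-y|(z(a)-u)$. This gives $(\alpha,L^\alpha J_\alpha)$-matching with $L_P=[b]_1+L$, and Theorem 1 applies.

**An extremal model.** If (4.2) fails, then $\gamma L\ge1$, so $L>1$. When $\gamma L>1$, let $\phi$ attain $J_{\alpha^*}(d,m)$. When $\gamma L=1$, let $\phi$ be uniform on $\{\pm e_1\}$. Take $\mathbb A=\operatorname{supp}\phi$. For $k\ge1$, set
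$$t_1=0,\qquad t_{k+1}=t_k+\frac{L(2k+3)}{L-1},\qquad G_k=k^{-1}\mathbb Z^d\cap kB,\qquad Z_k=t_ke_1+G_k.$$
The intervals $S_k=[t_k-k-1,\,t_k+k+1]$ are disjoint. Let $\chi:\mathbb R\to\mathbb R$ be continuous, equal to $t_k$ on $S_k$, zero to the left of $S_1$, and affine between consecutive intervals. Its slope between intervals is $L$. Define
$$s(x)=\min\Big\{\operatorname{dist}\Big(x,\bigcup_kZ_k\Big),1\Big\},\qquad r=s,\qquad b=0,\qquad g(x,a)=\chi(x_1)e_1+Ls(x)a.$$
On each slab $\{x_1\in S_k\}$, the function $\chi(x_1)$ is constant and $s=\min\{\operatorname{dist}(\cdot,Z_k),1\}$. Outside the slabs, $s=1$. Splitting a segment at the slab boundaries shows that $g(\cdot,a)$ is $L$-Lipschitz.

The CAA value is Lipschitz by Lemma 2. For Gaussian $\psi_0$, the map $y\mapsto\int V_0(y+w)\psi_0(dw)$ is Lipschitz, so the Bellman equation shows that $V_0$ is Lipschitz. This proves (ii).

**Zeros of the value.** We have $\operatorname{dist}(w,G_k)\le|w|$ and $\operatorname{dist}(w,G_k)\to0$. By dominated convergence, rounding the noise to $G_k$ gives a law in $\mathcal U_\delta$ for all large $k$. Under this law, $Z_k$ is invariant whatever the action, and the reward vanishes there. Hence $\max_{Z_k}V_\delta\le\gamma\max_{Z_k}V_\delta$, so $V_\delta=0$ on $Z_k$.

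**Growth near the zeros.** Markov's inequality gives, for every $\psi\in\mathcal U_\delta$,
$$\psi(kB)\ge\theta_k:=1-k^{-p}\Big(\delta+\big(\textstyle\int|w|^p\,d\psi_0\big)^{1/p}\Big)^p,$$
and $\theta_k\to1$. Use $\phi$ in (2.1), and discard the non-negative continuation value coming from $w\notin kB$. For large $k$, this shows that $U=V_\delta$ satisfies the hypotheses of Lemma 3 with $Z=Z_k$, $D'=t_ke_1+kB$, and $\theta=\theta_k$.

Suppose $\gamma L>1$ and $\alpha^*<\beta<\alpha\le1$. Then
$$\gamma L^\beta j_\beta(\phi)\ge\gamma\big(L^{\alpha^*}j_{\alpha^*}(\phi)\big)^{\beta/\alpha^*}=\gamma^{1-\beta/\alpha^*}>1.$$
So $\lambda_\beta\ge1$ for large $k$. Lemma 3(i) gives $V_\delta(x)-V_\delta(z)\ge c|x-z|^\beta$ near each $z\in Z_k$. This proves (i), and hence necessity when $\gamma L>1$.

If $\gamma L=1$, then (4.2) fails only for $\alpha=1$, and $\lambda_1=\theta_k$. Lemma 3(ii) gives $[V_\delta]_1\ge1/(1-\theta_k)$ for all large $k$. Hence $[V_\delta]_1=\infty$. ∎

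### 4.1 Evaluation of the Constant

**Proposition 4.1.** For $\alpha\in(0,1)$, the following hold.

(i) If $2\le m\le d+1$, then $J_\alpha(d,m)=\min\{1,\ 2^{\alpha/2}(1-1/m)^{1-\alpha/2}\}$.

(ii) $J_\alpha(1,\infty)=\Gamma(\frac{1+\alpha}2)\Gamma(1-\frac\alpha2)/\sqrt\pi$.

(iii) If $d\ge2$, then $J_\alpha(d,\infty)=1$.

*Proof.*

**Upper bound in (i).** Let $Y,Y'$ be independent with law $\phi$. Then $\mathbb E|Y-Y'|^2\le2$ and $\mathbb P(Y\ne Y')\le1-1/m$. By Hölder's inequality,
$$j_\alpha(\phi)\le\mathbb E|Y-Y'|^\alpha\le2^{\alpha/2}(1-1/m)^{1-\alpha/2}.$$

**Lower bound in (i).** Put $n=m-1$. Let $\phi$ be uniform on unit vectors $v_1,\dots,v_m$ forming a regular simplex centered at the origin. For $m=2$, subadditivity of $t^\alpha$ gives $j_\alpha(\phi)\ge2^{\alpha-1}$. Now let $n\ge2$, and take $u$ in the simplex with $\rho=|u|\in(0,1)$. The remaining points follow by continuity.

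The numbers $t_i=u\cdot v_i\le\rho$ satisfy $\sum t_i=0$ and $\sum t_i^2=m\rho^2/n$. We have $|v_i-u|^\alpha=\varphi(t_i)$, where $\varphi(t)=(1+\rho^2-2t)^{\alpha/2}$ has $\varphi'''<0$ for $t\le\rho$. Let $Q$ be the quadratic that agrees with $\varphi$ at $\rho$ and is tangent to it at $-\rho/n$. For $t\le\rho$, the Hermite remainder formula gives
$$\varphi(t)-Q(t)=\tfrac16\varphi'''(\xi)(t-\rho)(t+\rho/n)^2\ge0.$$
The sum $\sum Q(t_i)$ depends only on $\rho$. Evaluating it at $u=\rho v_1$ yields
$$\sum_i|v_i-u|^\alpha\ge E(\rho):=(1-\rho)^\alpha+n(\sigma+c)^{\alpha/2},\qquad\sigma=(\rho+1/n)^2,\quad c=1-1/n^2.$$
The derivative $E'$ has the sign of
$$G(\rho)=\log(1+n\rho)+(1-\alpha)\log(1-\rho)-(1-\alpha/2)\log(\sigma+c).$$
Here $G(0)=0$, and
$$G''(\rho)\le-\frac1\sigma+\frac{2(\sigma-c)^+}{(\sigma+c)^2}\le0,$$
because $\sigma\le c(n+1)/(n-1)\le3c$. So $E'$ can change sign only from positive to negative. Therefore $E\ge\min\{E(0),E(1)\}$, and division by $m$ gives (i).

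**The interval.** Let $\phi^*$ have density proportional to $(1-z^2)^{-(1+\alpha)/2}$ on $(-1,1)$. Its potential $\Phi(u)=\int|z-u|^\alpha\phi^*(dz)$ is absolutely continuous, with derivative proportional to
$$\int_{-1}^1\operatorname{sgn}(z-u)\,|z-u|^{\alpha-1}(1-z^2)^{-(1+\alpha)/2}\,dz.$$
For $|u|<1$, the substitution $z=(u+\xi)/(1+u\xi)$ makes the integrand odd in $\xi$. Thus $\Phi$ is constant on $[-1,1]$, and $j_\alpha(\phi^*)=\Phi(0)$. For any other $\phi$, averaging over $u\sim\phi^*$ gives $j_\alpha(\phi)\le\int\Phi\,d\phi=\Phi(0)$. Finally, $\Phi(0)$ is the ratio of beta functions $\mathrm B(\frac{1+\alpha}2,\frac{1-\alpha}2)/\mathrm B(\frac12,\frac{1-\alpha}2)$, which gives (ii).

**Higher dimensions.** Let $\phi$ be uniform on a unit circle centered at the origin, and let $u$ lie in its disc. Then $\int\log|z-u|\,\phi(dz)=0$. Jensen's inequality gives $\int|z-u|^\alpha\phi(dz)\ge1$. ∎

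*Remark 1.* Fix $L>1$ and let $\gamma\uparrow1$. For finite $m$, Proposition 3.1 shows that $\alpha^*$ stays bounded away from zero. For $m=\infty$ and $d\ge2$, it tends to zero. For $m=\infty$ and $d=1$, the function $\log(L^\alpha J_\alpha)$ is strictly convex, vanishes at $\alpha=0$, and has slope $\log(L/2)$ there. In that case $\alpha^*$ stays bounded away from zero exactly when $L<2$.

### 4.2 Persistence under Perturbation

The preceding constructions use lattices and non-smooth rewards. The next result shows that cusps also occur for smooth data without symmetry. It covers an open set of models with state-dependent rewards.

**Proposition 4.2.** Let $d=1$, $\mathbb A=\{-2,2\}$, $\gamma>1/2$, and $\delta>(\int|w|^pd\psi_0)^{1/p}$. For every $\beta\in(\log(2/\gamma)/\log4,\,1)$, there are $\epsilon,c>0$ with the following property. Suppose that

- $f(x,a,w)=ax+e(x,a)+w$, where $|e|\le\epsilon$ and $[e(\cdot,a)]_1\le\epsilon$;
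- $r=r(x)\ge0$ satisfies $[r]_1\le2$ and $|r(x)-\min\{|x|,1\}|\le\epsilon$.

Then there is a point $x_0$ with $V_\delta(x)-V_\delta(x_0)\ge c\min\{|x-x_0|,1\}^\beta$ for all $x$.

*Proof.* Choose $\ell\in(2,4)$ with $\gamma\ell^\beta>2$, put $c=1/(2\ell)$, and take $\epsilon$ small. The function $\Delta(x)=f(x,2,0)-f(x,-2,0)$ has a zero $x_0$ with $|x_0|\le\epsilon/2$. Writing $t=|x-x_0|$, we have $|\Delta(x)|\ge\ell t$.

The noise value $w_0=x_0-f(x_0,2,0)$ satisfies $|w_0|\le2\epsilon$, so the point mass at $w_0$ lies in $\mathcal U_\delta$. It keeps the state at $x_0$ under both actions. Hence $V_\delta(x_0)\le v_0:=r(x_0)/(1-\gamma)$.

Let $v(x)=v_0+c\min\{t,1\}^\beta$. The function $y\mapsto\min\{|y|,1\}^\beta$ is even and subadditive, so the uniform choice of action gives
$$\mathcal T_\delta v(x)\ge v_0+r(x)-r(x_0)+\tfrac{\gamma c}2\min\{\ell t,1\}^\beta.$$
Also $r(x)-r(x_0)\ge\min\{t,1\}-3\epsilon$, which is at least $c$ when $t\ge1/\ell$. When $t\le1/\ell$,
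$$r(x_0)-r(x)\le\min\{2t,3\epsilon\}\le(3\epsilon)^{1-\beta}(2t)^\beta\le c\,(\gamma\ell^\beta/2-1)\,t^\beta.$$
In both cases $\mathcal T_\delta v(x)\ge v(x)$. Monotonicity gives $V_\delta\ge v$, and the claim follows. ∎

## 5 Lipschitz Regularity at Small Radii

The cusps above arise because the controller randomizes. At a small radius, randomization can help only near states where two actions are nominally tied. This suggests a condition on the nominal problem alone.

Let $2\le|\mathbb A|<\infty$, and define
$$Q_0(x,a)=\int\big[r(x,a,w)+\gamma V_0(f(x,a,w))\big]\psi_0(dw).$$
Let $\operatorname{gap}(x)$ be the difference between the two largest entries of $Q_0(x,\cdot)$, counted with multiplicity. This function is uniformly continuous. Set
$$q_0=\lim_{\eta\downarrow0}\ \sup_{x,a}\ \psi_0\{w:\operatorname{gap}(f(x,a,w))\le\eta\}.\tag{5.1}$$

**Theorem 3.** Let $\mathbb X,\mathbb W$ be Polish, and suppose Assumption 2 holds.

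(i) Suppose $\gamma L_fq_0<1$, and fix $q>q_0$ with $\gamma L_fq<1$. Then, for all sufficiently small $\delta>0$,
$$[V_\delta]_1\le\frac{L_r+\gamma L_fC_\delta}{1-\gamma L_fq}.$$

(ii) For every $L>1$ and $q\in(0,1]$ with $\gamma Lq>1$, there is such a model with $L_f=L$ and $q_0=q$ in which $V_\delta$ fails to be locally Lipschitz for every sufficiently small $\delta>0$.

In particular, if $q_0=0$, the CAA hypothesis yields the $O(\delta^{-1})$ Lipschitz bound for the CAU value, however expansive the dynamics are.

*Proof.*

**Near-ties remain unlikely.** Choose $\eta>0$ with
$$\sup_{x,a}\psi_0\{w:\operatorname{gap}(f(x,a,w))\le2\eta\}<q.$$
There is $\rho>0$ such that moving $w$ by at most $\rho$ changes $\operatorname{gap}(f(x,a,w))$ by at most $\eta$, uniformly in $x,a$. An optimal coupling of $\psi_0$ and $\psi\in\mathcal U_\delta$ moves mass at most $(\delta/\rho)^p$ farther than $\rho$. Hence, for small $\delta$,
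$$\psi\{w:\operatorname{gap}(f(x,a,w))\le\eta\}\le\bar q:=\min\{q,1\}\qquad\text{for all }x,\ a,\ \psi\in\mathcal U_\delta.\tag{5.2}$$

**A one-sided bound away from ties.** The integrands defining $Q_0$ are bounded by $H$ and have a common modulus of continuity in $w$. By the same coupling, replacing $\psi_0$ by any $\psi\in\mathcal U_\delta$ changes their integrals by at most some $\varepsilon(\delta)$, with $\varepsilon(\delta)\to0$. The contraction property gives $\|V_\delta-V_0\|_\infty\le\varepsilon(\delta)/(1-\gamma)$. Therefore
$$\Big|\int\big[r(x,a,w)+\gamma V_\delta(f(x,a,w))\big]\psi(dw)-Q_0(x,a)\Big|\le\frac{\varepsilon(\delta)}{1-\gamma}\le\frac\eta2$$
for small $\delta$.

If $\operatorname{gap}(x)>\eta$, the nominally optimal action is thus a best response to every $\psi\in\mathcal U_\delta$. Its point mass attains the supremum defining $\mathcal T_\delta V_\delta(x)$. Lemma 2 with $\Lambda=0$ now gives
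$$V_\delta(x)-V_\delta(y)\le C_\delta\,d_{\mathbb X}(x,y)\qquad\text{for all }y,\text{ whenever }\operatorname{gap}(x)>\eta.\tag{5.3}$$

**A recursion for the modulus.** Let $\omega(t)=\sup\{V_\delta(x)-V_\delta(y):d_{\mathbb X}(x,y)\le t\}\le H$. If $d_{\mathbb X}(x,y)\le t$, the Bellman equation gives
$$V_\delta(x)-V_\delta(y)\le L_rt+\gamma\sup_{a,\ \psi\in\mathcal U_\delta}\int\big[V_\delta(f(x,a,w))-V_\delta(f(y,a,w))\big]\psi(dw).$$
Bound the integrand by (5.3) where $\operatorname{gap}(f(x,a,w))>\eta$, and by $\omega(L_ft)$ elsewhere. By (5.2),
$$\omega(t)\le(L_r+\gamma L_fC_\delta)\,t+\gamma\bar q\,\omega(L_ft).$$
After $n$ iterations the remainder is at most $\gamma^nH$. Summing the geometric series proves (i).

**Sharpness.** Take $\mathbb X=\mathbb W=\mathbb R$, $\mathbb A=\{-1,1\}$, and $s(x)=\max\{0,\min\{|x|,1,3-|x|\}\}$. Let $\psi_0$ put mass $q$ at $0$ and mass $1-q$ at $L+4$. Define
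$$f(x,a,w)=Ls(x)a+w,\qquad r(x,a)=1+s(x)-\mathbf 1_{\{a=-1\}}\min\{(x-3)^+,1\}.$$
Then $\operatorname{gap}(0)=0$ and $\operatorname{gap}=1$ on $[4,\infty)$. The noise value $L+4$ always leads to $[4,\infty)$, and $f(0,a,0)=0$. Hence $q_0=q$.

Put $U=V_\delta-1/(1-\gamma)$. Always playing $a=1$ shows that $U\ge s\ge0$. Under $\psi_0$, the set $\{0,L+4\}$ is invariant and carries reward at most $1$. Since $V_\delta\le V_0$, it follows that $U(0)=0$.

Every $\psi\in\mathcal U_\delta$ satisfies $\psi([-1,1])\ge q-\delta^p$. So Lemma 3 applies with $Z=\{0\}$, $D'=[-1,1]$, uniform $\phi$, and $\theta=q-\delta^p$. For small $\delta$ we have $\lambda_1=\gamma L\theta\ge1$, and part (ii) of that lemma gives $U(x)/|x|\to\infty$ as $x\to0$. ∎

## 6 Conclusion

The regularizing effect of Wasserstein ambiguity depends on what the adversary observes. With additive noise, an action-aware adversary always produces a Lipschitz value. An action-unaware adversary can turn a Lipschitz nominal value into a nowhere differentiable one. The exponent that survives solves $\gamma L^\alpha J_\alpha(d,m)=1$, and Lipschitz regularity holds at small radii when $\gamma L_fq_0<1$.

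Our results assume bounded rewards, whereas [15] allows weighted growth. For $d+2\le m<\infty$, Theorem 2 characterizes the exponent through the finite-dimensional problem (4.1), which we have not evaluated in closed form. We have also not treated the boundary case $\gamma L_fq_0=1$.
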